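# Foolish Crowds Protect Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that gradient flow on a neural network can learn features and then interpolate noisy labels without losing them, when the sample size $n$ is much larger than the dimension $d$. The network is the sum of a *head* of low complexity, which may be absent, and a *crowd* of hidden units with a standard random initialization. Suppose that $d\ll n\ll d^2$, and that the crowd's numbers of weights and of hidden units exceed $n$ by a polylogarithmic factor. Then, for an arbitrary light-tailed target, the flow converges to an interpolator. Up to a vanishing term, its excess risk is no larger than that of stopping at any time before the noise is fitted. As an application, we obtain interpolating networks that come arbitrarily close to the Bayes risk on generic multi-index targets with an unknown link, from $d\,\mathrm{polylog}(d)$ examples. For non-polynomial links, kernel methods cannot do this at any fixed polynomial sample size.

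## 1 Introduction

An algorithm overfits benignly if it fits noisy training data exactly and still predicts almost optimally. In linear regression, this happens when a few directions carry the signal and many others absorb the noise [BLLT20]. Chatterji and Long [CL22] showed that the second group, which they called a *foolish crowd*, is indispensable. In their setting, an interpolator with $s$ nonzero coefficients out of $p$ has excess risk at least of order $\sigma^2n/(s\log^2(3p/s))$. Thus the preference for sparsity that finds the relevant directions does harm when it is applied to the noise. They proposed studying benign overfitting in linear networks whose implicit bias lies between the sparse and dense extremes.

Nonlinear networks face the same conflict. In the lazy regime [COB19], they can overfit benignly, but they behave like kernel methods and learn only affine functions when $d\ll n\ll d^2$ [GMMM21, MZ22]. Networks that learn features do much better on targets that depend on a few directions, but the guarantees typically rely on regularization, early stopping or fresh data [DLS22, ABM22, BBSS22]. Montanari and Urbani [MU25] asked whether the two behaviors can be reconciled. For the networks they studied, dynamical mean field theory predicts that the features are *unlearned* by the time the noise is interpolated.

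We show that a crowd prevents this. We consider a two-layer network with $m$ filters in $\mathbb R^d$, each applied to $P$ patches of the input. The case $P=1$ is a fully connected network. It is trained by gradient flow together with an arbitrary head of low complexity. Our main result, Theorem 3.1, says that whatever has been learned before the noise is fitted survives interpolation, provided that
$$\varepsilon:=\frac dn+\frac n{d^2}+\frac n{md}+\frac n{mP}\tag{1}$$
is polylogarithmically small. It assumes nothing about the structure of the target or the route by which it is learned. For $P\ge d$, it needs only $n\,\mathrm{polylog}(d)$ weights, which is within a polylogarithmic factor of the number needed to interpolate at all.

Theorems 3.2 and 3.3 apply this result to targets $g(U^\star x)$, with both the link $g$ and the matrix $U^\star$ unknown. The interpolating network learns the whole of $g$, to any fixed accuracy, from $d\,\mathrm{polylog}(d)$ examples. To our knowledge, these are the first results in which jointly training a network to interpolate noisy labels learns such targets from nearly linearly many examples.

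The mechanism is that the crowd memorizes every pattern of labels at the same rate $\kappa$, in a way that is invisible on new inputs. The residual therefore decays at rate *at least* $\kappa$. The rest of the network is too simple to correlate with the noise, so the noise in the residual decays at rate *exactly* $\kappa$. Subtracting, the remainder of the residual cannot grow, and this leaves nothing to drive unlearning.

**Additional related work.** The decomposition of an interpolator into a simple and a spiky part is surveyed in [BMR21]. Later results on interpolation in non-Euclidean norms include [WDY22, BS26]. The closest work in spirit is by Zhou and Ge [ZG23]. For sparse linear regression, they trained the sum of a diagonal network, which fits the signal, and a linear model, which fits the noise. Caron et al. [CAJ+23] used hidden units of different scales to combine global convergence with feature learning.

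Benign overfitting of nonlinear classifiers has been proved when the input dimension is at least of order $n$ [FCB22, CCBG22, KGM+24]. In fixed dimension, it has been obtained using special activations or initializations [HHLS23, PBK25]. Early stopping is compared with convergence for kernel gradient flow in [BZ26]. Oymak and Soltanolkotabi [OS20] proved convergence of fully connected networks with $md\gtrsim n^2$. Montanari and Zhong [MZ22] analyzed the *linearized* network with $n\,\mathrm{polylog}$ weights, and our Lemma 4.3 is a version of their kernel estimate. The heads in our applications follow [BBSS22, BBP23].

## 2 Preliminaries

An input $x=(x^1,\dots,x^P)$ consists of $P$ patches in $\mathbb R^d$. For a function $h$ of one patch, let
$$\mathsf S[h](x):=P^{-1/2}\sum_{p=1}^Ph(x^p).$$
Inside $\mathsf S[\cdot]$, the letter $x$ denotes a single patch. We call the functions $\beta+\mathsf S[\ell\cdot x]$ *affine*.

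Fix a constant $A\ge1$. The data are $n$ independent examples $(x_i,y_i)$, where

- the patches are independent draws from $\mathcal N(0,I_d)$;
- $y=f^\star(x)+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$ and $\sigma\le1$;
- $\|f^\star-\mathbb Ef^\star\|_{L_q}\le Aq$ for all $q\ge2$.

The activation $\phi\in C^3(\mathbb R)$ is not affine, and its first three derivatives are bounded. Softplus, GELU and $\tanh$ are examples. For $z\sim\mathcal N(0,1)$, put
$$\phi_1=\mathbb E\phi'(z),\qquad\phi_2=\mathbb E\phi''(z),\qquad\kappa=\operatorname{Var}\phi'(z)>0.$$

For even $m$ and $W\in\mathbb R^{m\times d}$ with rows $w_j$, the *crowd* is
$$F_W:=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\mathsf S[\phi(w_j\cdot x)],$$
where $a_j=1$ for $j\le m/2$ and $a_j=-1$ otherwise. Its initial weight matrix $B$ has independent uniformly random unit rows $b_1,\dots,b_{m/2}$, and $b_{j+m/2}=b_j$. This is the usual symmetric initialization [COB19], which makes $F_B=0$.

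A *head* is a family of functions $G_\theta$, indexed by a complete Riemannian manifold, such that $G_\theta(x)$ is $C^2$ in $\theta$. It is *$A$-simple* if there is a set $\mathcal G$ of $1$-Lipschitz functions of the input such that

- $\mathcal G$ has a $d^{-100}$-net of size at most $e^{Ad\log d}$ in the norm $\sup_x|G(x)|/(1+\|x\|_2)^3$, and
- each $G_\theta$ is an affine function plus a combination $\sum_lc_lG_l$ of members of $\mathcal G$ with $\sum_l|c_l|\le A(1+D_\theta)$, where $D_\theta$ is the $L_2$ distance from $G_\theta$ to the affine functions.

Examples include the zero head, and mean-field two-layer networks of any width with weights on the unit sphere.

The predictor is $f=\beta+G_\theta+F_W$, where the intercept $\beta$ always takes its least squares value. The residual vector $r=(y_i-f(x_i))_{i\le n}$ therefore sums to zero. We train by gradient flow, with relative learning rate $\eta>0$ for the head:
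$$L(\theta,W)=\frac{\|r\|_2^2}{2d},\qquad\dot W=-\nabla_WL,\qquad\dot\theta=-\eta\nabla_\theta L.$$
The factor $1/d$ only fixes the unit of time. The *excess risk* at time $t$ is $R(t):=\mathbb E_x(f_t(x)-f^\star(x))^2$.

**Notation.** For functions of an example, $\langle F,H\rangle$ is the covariance and $\|F\|$ is the standard deviation. Their sample versions, which also apply to vectors in $\mathbb R^n$, are $\langle F,H\rangle_n$ and $\|F\|_n$. All of these ignore additive constants, and $\mathsf S$ preserves covariances. The Euclidean, Frobenius and operator norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. We write $\Delta=W-B$.

## 3 Main results

Our first result holds for every target and every simple head. Recall $\varepsilon$ from (1).

**Theorem 3.1.** *There is an absolute constant $c_1$ such that, for any $A$ and $\phi$, the following holds for all large enough $d$. Suppose that the head is $A$-simple and*
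$$m,P\le d^{10},\qquad\varepsilon\le\log^{-c_1}d.\tag{2}$$
*With probability at least $1-d^{-10}$ over the data and $B$, for every $\eta>0$ and every $\theta(0)$ with $\|G_{\theta(0)}\|\le A$:*

*(a) the flow converges to an interpolator, and $\|r(t)\|_2^2\le e^{-\kappa t}\|r(0)\|_2^2$;*

*(b) $|\langle r(t),\xi\rangle_n-\sigma^2e^{-\kappa t}|\le\varepsilon^{1/10}$ for all $t$;*

*(c) for all $0\le s\le t\le\infty$,*
$$\sqrt{R(t)}\le\sqrt{R(s)}+2(1-e^{-\kappa s})\sqrt{R(0)}+\varepsilon^{1/10}.$$

By (b), $1-e^{-\kappa s}$ is the fraction of the noise that has been fitted by time $s$. So (c) says that never stopping is as good as stopping at any time when this fraction is negligible.

Condition (2) holds, for a large constant $C$, if $n=d\log^Cd$, $P=d$ and $m=\log^{2C}d$. It also holds for a fully connected network with the same $n$ and $m=n\log^Cd$. The term $n/(md)$ cannot be removed, since a smooth model with fewer than $n$ parameters interpolates noisy labels with probability zero.

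Fitting the noise can move $W$ a distance of order $\sqrt{n/d}$. At that distance, the second-order Taylor term of the crowd can be of order $n/(d\sqrt m)$, which is large when $m\ll(n/d)^2$. For this reason, the proof cannot replace the crowd by its linearization.

We turn to multi-index targets. Let $k$ be fixed, let $U^\star\in\mathbb R^{k\times d}$ have orthonormal rows, and let
$$f^\star=\mathsf S[g(U^\star x)],$$
where $g\in C^2(\mathbb R^k)$ has mean zero and bounded first and second derivatives. Let $z\sim\mathcal N(0,I_k)$, and let $z_V$ be its projection onto a subspace $V$. Adapting the terminology of [ABM22], call $g$ a *staircase* if
$$\mathbb E[g(z)\,z_{V^\perp}\mid z_V]\not\equiv0\quad\text{for every proper subspace }V\subsetneq\mathbb R^k.$$
This is a generic condition. If it fails for $V$, then $V$ contains $\mu=\mathbb E\nabla g$ and is invariant under $H=\mathbb E\nabla^2g$. So it holds whenever $\mu,H\mu,\dots,H^{k-1}\mu$ are linearly independent.

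Fix Fourier features $\psi_l(z)=\cos(\omega_l\cdot z+\beta_l)$, where the pairs $(\omega_l,\beta_l)$ are dense in $\mathbb R^k\times[0,2\pi]$ and the vectors $\pm\omega_l$ are all distinct. Gaussian frequencies with uniform phases satisfy this almost surely. Consider the head
$$G_{U,c}=\mathsf S\Big[\sum_{l=1}^Nc_l\psi_l(Ux)\Big],\tag{3}$$
where $U\in\mathbb R^{k\times d}$ has orthonormal rows and $c\in\mathbb R^N$. Initialize $U$ uniformly, and $c$ uniformly in the unit ball.

**Theorem 3.2.** *For any staircase $g$ and any $\delta>0$, the following holds for every large enough constant $N$. As $d\to\infty$ subject to (2), with probability tending to one, gradient flow with the head (3) converges to an interpolator for every $\eta$, and $R(\infty)\le\delta$ for all large enough $\eta$.*

The head is never frozen, and there is no penalty or stopping rule. However, the theorem gives no bound on how large $\eta$ must be. For single-index targets, one learning rate suffices for all the parameters. Let $\tilde\psi_l$ be $\psi_l$ minus its $L_2$ projection onto the span of $1$ and $z$, and consider
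$$G_{w,c}=\mathsf S\Big[(w-w_0)\cdot x+\lambda\sum_{l=1}^Nc_l\tilde\psi_l(w\cdot x)\Big].\tag{4}$$
Here $w$ lies on the unit sphere and starts at a uniformly random $w_0$, and $c$ starts at zero.

**Theorem 3.3.** *Suppose that $k=1$, $\mathbb E[zg(z)]\ne0$ and $\phi_1\ne0$. For any $\delta>0$, the following holds for every large enough constant $N$ and every constant $\lambda>0$ that is small enough given $N$. As $d\to\infty$ subject to (2), with probability tending to one, gradient flow with the head (4) and $\eta=1$ converges to an interpolator with $R(\infty)\le\delta$.*

In contrast, for a random $U^\star$ and a fixed $j$, a kernel method with at most $d^j$ examples cannot learn the part of $g$ of degree greater than $j$ [GMMM21, KMS20]. Its excess risk therefore stays bounded away from zero whenever $g$ is not a polynomial.

## 4 Proof of Theorem 3.1

We work under the hypotheses of Theorem 3.1. Constants $C,c$ may depend on $A$ and $\phi$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le Cb\log^{c'}d$ for an absolute constant $c'$. We choose $c_1$ so large that every $\tilde O(\varepsilon^{1/8})$ below is at most $\varepsilon^{1/10}$. "With high probability" means with probability at least $1-d^{-20}$.

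Put
$$\alpha=\frac nd,\qquad\chi=\frac1m+\frac1d,\qquad\vartheta=\sqrt{1+\frac dP},\qquad T=\frac\alpha{\sqrt m}.$$
From (1),
$$\frac1\alpha\le\varepsilon,\qquad\alpha\chi\le\varepsilon,\qquad\frac{\vartheta^2T^2}\alpha=\frac{\vartheta^2\alpha}m\le\varepsilon,\qquad\vartheta^2T^2\chi\le\varepsilon^2.\tag{5}$$

Split the rows of $B$ into $\lceil m/d\rceil\le m\chi$ *blocks* of at most $d$ rows. With high probability, each block has operator norm at most $C$ [Ver12], and hence $\|B\|_{op}^2\le Cm\chi$. We fix such a $B$.

We begin with the features that the crowd uses for memorization.

**Definition 4.1.** Let $Z(x)\in\mathbb R^{m\times d}$ have rows
$$m^{-1/2}a_j\,\mathsf S\big[(\phi'(b_j\cdot x)-\phi_1)x-\phi_2b_j\big].$$
For $M\in\mathbb R^{m\times d}$, let $Z_M(x)=\operatorname{tr}(Z(x)^\top M)$. Let $\mathbf Z$ be the linear map $M\mapsto(Z_M(x_i))_{i\le n}$, and let $J_W$ be the Jacobian of $W\mapsto(F_W(x_i))_{i\le n}$.

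Thus $Z$ has mean zero, and $Z_M$ is the derivative of $F_W$ at $B$ in direction $M$, up to an affine function. These features have little effect on a new input.

**Lemma 4.2.** *If $M$ is supported on a set $I$ of rows, then for $q\ge2$,*
$$\|Z_M\|_{L_q}\le C\big(\sqrt q+q/\sqrt P\big)\,m^{-1/2}\|B_I\|_{op}\|M\|_F.$$
*In particular, $\|Z_M\|_{L_q}\le Cq\sqrt\chi\,\|M\|_F$ for every $M$.*

**Proof.** First let $P=1$. Discard the rows outside $I$ and absorb the signs $a_j$ into $M$. Then
$$\sqrt m\,\nabla Z_M(x)=M^\top(\phi'(B_Ix)-\phi_1)+B_I^\top\operatorname{diag}(\phi''(B_Ix))Mx.$$
Each coordinate of the first term is centered and Lipschitz, with constant $C\|B_I\|_{op}$ times the norm of the corresponding column of $M$. So the Euclidean norms of both terms have $L_q$ norm at most $C\sqrt q\,\|B_I\|_{op}\|M\|_F$. The Gaussian inequality $\|F-\mathbb EF\|_{L_q}\le C\sqrt q\,\big\|\|\nabla F\|_2\big\|_{L_q}$ [Pis86] gives the claim for $P=1$. Bernstein's inequality for sums of sub-exponential variables gives it for general $P$. ∎

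On the training set, however, these features can represent any labels, and all at the same cost. The next lemma is proved in Appendix A.

**Lemma 4.3.** *With high probability, $\|\mathbf Z\mathbf Z^\top-\kappa dI\|_{op}\lesssim d\sqrt\varepsilon$. Moreover, $\|\mathbf ZM\|_2\lesssim\sqrt{d\varepsilon}\,\|M\|_F$ for all $M$ of the form $av^\top$ or $\operatorname{diag}(\gamma)B$, where $a=(a_j)$, $v\in\mathbb R^d$ and $\gamma\in\mathbb R^m$.*

Everything else in the network is built from the following *atoms*. Here $\|w\|_2\le d$, the vectors $g,h,s$ have unit length, and $s\in\mathbb R^m$ is supported on one block:

- $f^\star$, $\xi$, and the members of $\mathcal G$;
- $\mathsf S[g\cdot x]$ and $\mathsf S[\phi'(w\cdot x)\,g\cdot x]$;
- $\vartheta^{-1}\mathsf S[\phi''(w\cdot x)(g\cdot x)(h\cdot x)]$ and $\vartheta^{-1}\sqrt m\,Z_{sg^\top}$.

Let $\|F\|_{\mathcal A}$ be the infimum of the total variation of signed mixtures of atoms that equal $F$ up to a constant.

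The atoms other than $f^\star$ and $\xi$ have a net as in Section 2, of size $e^{Cd\log d}$. They also satisfy
$$\|F-\mathbb EF\|_{L_q}\le C\big(\sqrt q+q/\sqrt d\big),\qquad q\ge2.\tag{6}$$
Indeed, those in the first two items are sub-Gaussian. For the third item, use Bernstein's inequality, Lemma 4.2 and $\vartheta\sqrt P\ge\sqrt d$. These two properties give the next lemma, which is proved in Appendix B.

**Lemma 4.4.** *With high probability, every $F$ satisfies*
$$\big|\|F\|_n-\|F\|\big|+\Big|\frac1n\sum_iF(x_i,\xi_i)-\mathbb EF\Big|\lesssim\frac{\|F\|_{\mathcal A}}{\sqrt\alpha}.$$

The rest of the proof is deterministic, on the events of Lemmas 4.3 and 4.4. We first show that weight changes of low rank, or confined to a few filters, cannot memorize much.

**Lemma 4.5.** *If $M$ has rank at most $2T^2/\varepsilon$, or has $\tilde O(m\sqrt\varepsilon)$ nonzero rows, then $\|\mathbf ZM\|_2\lesssim\varepsilon^{1/4}\sqrt d\,\|M\|_F$.*

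**Proof.** Lemmas 4.2 and 4.4 give
$$\|\mathbf ZM\|_2\lesssim\sqrt d\,\big(\sqrt{\alpha\chi}\,\|M\|_F+\|Z_M\|_{\mathcal A}\big).$$
If $M$ has rank $K$, take the singular value decomposition of each block of $M$. By Cauchy–Schwarz, $\|Z_M\|_{\mathcal A}\le\vartheta\sqrt{K\chi}\,\|M\|_F$. If $M$ has $K$ nonzero rows $M_j$, the second group of atoms gives
$$\|Z_M\|_{\mathcal A}\le Cm^{-1/2}\sum_j\|M_j\|_2\le C\sqrt{K/m}\,\|M\|_F.$$
In both cases, (5) finishes the proof. ∎

The Jacobian can change substantially during training. The next lemma shows that the change has a special form.

**Lemma 4.6.** *Suppose that $\|\Delta\|_F\le\sqrt\alpha\log d$, and let $v\in\mathbb R^n$ be a unit vector whose entries sum to zero. Then*
$$J_W^\top v=\mathbf Z^\top v+a\ell^\top+Y+\operatorname{diag}(\gamma)W+E$$
*for some vectors $\ell,\gamma$ and matrices $Y,E$ with $\operatorname{rank}Y\le\lfloor T^2/\varepsilon\rfloor$ and $\|E\|_F\lesssim\sqrt{d\varepsilon}$.*

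**Proof.** Since $v$ sums to zero, $J_B^\top v=\mathbf Z^\top v+a\ell^\top$ for some $\ell$. It remains to treat $(J_W-J_B)^\top v$.

We first replace $v$ by a function. Let $\Omega$ be the symmetric convex set of probability mixtures of the single-patch functions $\phi''(w\cdot x)(g\cdot x)(h\cdot x)$. Put $\Lambda(\omega)=n^{-1/2}\sum_iv_i\mathsf S[\omega](x_i)$. By Lemma 4.4,
$$\Lambda(\omega)\le\|\mathsf S[\omega]\|_n\le\|\omega\|+\tilde O(\vartheta/\sqrt\alpha)\qquad(\omega\in\Omega).$$
Apply the minimax theorem to $\Lambda(\omega)-\mathbb E[H\omega]$, with $H$ ranging over the weakly compact unit ball of centered functions of one patch. This gives a single such $H$ with $|\Lambda(\omega)-\mathbb E[H\omega]|\lesssim\vartheta/\sqrt\alpha$ for all $\omega\in\Omega$.

Let $\zeta_j(x)=\phi'(w_j\cdot x)-\phi'(b_j\cdot x)$. For a unit vector $g$, the function $\zeta_j(x)\,g\cdot x$ belongs to $\|\Delta_j\|_2\Omega$. Therefore $(J_W-J_B)^\top v$ has rows $\sqrt{n/m}\,a_j\mathbb E[H\zeta_jx]$, up to a matrix of Frobenius norm
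$$\tilde O\big(\sqrt{n/m}\;\vartheta\|\Delta\|_F/\sqrt\alpha\big)=\tilde O(\sqrt{d\varepsilon}).$$

Define $\mathcal K\zeta=\mathbb E[H\,(x\zeta-\nabla\zeta)]$. Then
$$\mathbb E[H\zeta_jx]=\mathcal K\zeta_j+\mathbb E[H\phi''(w_j\cdot x)]\,w_j-\mathbb E[H\phi''(b_j\cdot x)]\,b_j.\tag{7}$$
The middle term gives $\operatorname{diag}(\gamma)W$.

For a unit vector $s$, the function $s\cdot\phi''(Bx)$ is $C\|B\|_{op}$-Lipschitz. Since $H$ is centered, the Poincaré inequality gives $\|\mathbb E[H\phi''(Bx)]\|_2\le C\|B\|_{op}$. So the last term of (7) contributes Frobenius norm at most $C\sqrt{n\chi}\le C\sqrt{d\varepsilon}$.

For the first term, regard $\mathcal K$ as an operator on the Gaussian Sobolev space with squared norm $\mathbb E\zeta^2+\mathbb E\|\nabla\zeta\|_2^2$. If $h_\nu$ are the normalized Hermite polynomials, then the functions $h_\nu/\sqrt{1+|\nu|}$ form an orthonormal basis of this space. Also, $x_ih_\nu-\partial_ih_\nu=\sqrt{\nu_i+1}\,h_{\nu+e_i}$. Hence the squared Hilbert–Schmidt norm of $\mathcal K$ is
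$$\sum_{\nu,i}\frac{\nu_i+1}{|\nu|+1}\,\big(\mathbb E[Hh_{\nu+e_i}]\big)^2=\|H\|^2\le1.$$
The Sobolev norm of $\zeta_j$ is at most $C\|\Delta_j\|_2$, because
$$\nabla\zeta_j=\phi''(w_j\cdot x)\Delta_j+\big(\phi''(w_j\cdot x)-\phi''(b_j\cdot x)\big)b_j.$$
So the matrix with rows $\sqrt{n/m}\,a_j\mathcal K\zeta_j$ is a product of two Hilbert–Schmidt operators, and its nuclear norm is at most $C\sqrt{n/m}\,\|\Delta\|_F\lesssim T\sqrt d$.

Let $Y$ be its best approximation of rank at most $K=\lfloor T^2/\varepsilon\rfloor$. The error has Frobenius norm $\tilde O(T\sqrt{d/(K+1)})=\tilde O(\sqrt{d\varepsilon})$. ∎

It follows that the crowd memorizes at rate $\kappa$, wherever its weights are in this ball.

**Lemma 4.7.** *Under the hypotheses of Lemma 4.6,*
$$\|\mathbf ZJ_W^\top v-\kappa dv\|_2\lesssim\varepsilon^{1/4}\sqrt d\,\big(\|J_W^\top v\|_F+\sqrt d\big),\tag{8}$$
*and $\|J_W^\top v\|_F^2\ge(\kappa-\tilde O(\varepsilon^{1/4}))d$.*

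**Proof.** Put $\Gamma=\|J_W^\top v\|_F+\sqrt d$ and $M=a\ell^\top+Y+\operatorname{diag}(\gamma)W$. Lemmas 4.3 and 4.6 give $\|\mathbf Z\|_{op}\le C\sqrt d$ and $\|M\|_F\le C\Gamma$. They also reduce (8) to the bound
$$\|\mathbf ZM\|_2\lesssim\varepsilon^{1/4}\sqrt d\,\Gamma.\tag{9}$$
The summands of $M$ might cancel, so we first separate them.

Let $Q$ project onto the span of $\ell$ and the rows of $Y$, which has dimension at most $K+1$. Call row $j$ *bad* if $\|\Delta_j\|_2>\varepsilon^{1/4}$ or $\|Qb_j\|_2>1/2$. By (5), the number of bad rows is at most
$$\|\Delta\|_F^2/\sqrt\varepsilon+4(K+1)\|B\|_{op}^2\lesssim m\sqrt\varepsilon.$$
So Lemma 4.5 gives (9) for the restriction of $M$ to the bad rows.

On a good row, $(I-Q)M_j=\gamma_j(I-Q)w_j$ and $\|(I-Q)w_j\|_2\ge1/2$. Thus the restriction $\gamma'$ of $\gamma$ to the good rows has norm at most $C\Gamma$. Now Lemma 4.3 gives (9) for $\operatorname{diag}(\gamma')B$. It also holds for $\operatorname{diag}(\gamma')\Delta$, whose Frobenius norm is at most $C\varepsilon^{1/4}\Gamma$.

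What remains is the restriction of $a\ell^\top+Y$ to the good rows. By subtraction, its Frobenius norm is at most $C\Gamma$. If $K\ge1$, its rank is at most $2K$, and Lemma 4.5 applies. If $K=0$, then $Y=0$, and $\|a\ell^\top\|_F\le C\Gamma$ because most rows are good. In that case, apply Lemma 4.3 to $a\ell^\top$ and Lemma 4.5 to its bad rows. This proves (9).

The last claim follows from (8) and $\|\mathbf Z\|_{op}^2\le(\kappa+\tilde O(\sqrt\varepsilon))d$. ∎

We can now follow the flow.

**Lemma 4.8.** *The flow converges, and $\|\Delta(t)\|_F\le C\sqrt\alpha$ for all $t$. For $s\le t$,*
$$\|r(t)\|_n\le e^{-(\kappa-\tilde O(\varepsilon^{1/4}))(t-s)}\|r(s)\|_n,\tag{10}$$
$$\Big\|\mathbf Z\Delta(t)-\kappa\int_0^tr\Big\|_2\lesssim\varepsilon^{1/4}\sqrt n.\tag{11}$$

**Proof.** Simplicity and $\|G_{\theta(0)}\|\le A$ imply $\|G_{\theta(0)}\|_{\mathcal A}\le C$. So $\|r(0)\|_n\le C$ by Lemma 4.4, and $L(0)\le C\alpha$.

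Define the speed $V$ by $V^2=\|\dot W\|_F^2+\eta^{-1}\|\dot\theta\|^2=-\dot L$. Since $\dot W=J_W^\top r/d$, Lemma 4.7 gives
$$V^2\ge2(\kappa-\tilde O(\varepsilon^{1/4}))L$$
as long as $\|\Delta\|_F\le\sqrt\alpha\log d$. This yields (10), and also $-\frac{d}{dt}\sqrt L\ge cV$. Hence $\int V\le C\sqrt\alpha$. So $W$ never leaves that ball, and the trajectory has finite length and converges.

By (8),
$$\|\mathbf Z\dot W-\kappa r\|_2\lesssim\varepsilon^{1/4}\big(\sqrt d\,\|\dot W\|_F+\|r\|_2\big).$$
Integrating gives (11). ∎

Next we remove the memorizing part from the predictor. Define
$$e_t:=f^\star-G_{\theta(t)}-F_{W(t)}+Z_{\Delta(t)}.$$
By (11), with the error measured in $\|\cdot\|_n$,
$$r(t)=\xi+e_t-\kappa\int_0^tr+\tilde O(\varepsilon^{1/4}).\tag{12}$$

**Lemma 4.9.** *For all $t\le\infty$, the quantities $\sqrt{R(t)}$, $\|e_t\|$ and $\|e_t\|_n$ agree up to $\tilde O(\varepsilon^{1/4})$. Also, $|\langle\xi,e_t\rangle_n|\lesssim\sqrt\varepsilon$.*

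**Proof.** Since $F_B=0$, Taylor's formula with integral remainder shows that, up to a constant,
$$F_W=\mathsf S[\ell\cdot x]+Z_\Delta+Q_W,\qquad\ell=\phi_1m^{-1/2}\Delta^\top a,\tag{13}$$
where
$$\|Q_W\|\le C\|\Delta\|_F^2/\sqrt m,\qquad\|Q_W\|_{\mathcal A}\le\vartheta\|\Delta\|_F^2/\sqrt m.\tag{14}$$
By Lemma 4.8, $\|\Delta\|_F^2/\sqrt m\le CT$.

Thus $e_t$ equals $f^\star-G_\theta-Q_W$ up to an affine function, which gives $D_\theta\le C(1+T+\|e_t\|)$. By simplicity, $G_\theta$ is an affine function plus a function whose norms $\|\cdot\|$ and $\|\cdot\|_{\mathcal A}$ obey the same bound. The triangle inequality then bounds the total affine part of $e_t$ in the same way. Consequently,
$$\frac{\|e_t\|_{\mathcal A}}{\sqrt\alpha}\le\frac{C(1+\vartheta T+\|e_t\|)}{\sqrt\alpha}\le C\sqrt\varepsilon\,(1+\|e_t\|).$$

By (10) and (12), $\|e_t\|_n\le C$. Lemma 4.4 therefore gives first $\|e_t\|\le C$, and then $|\|e_t\|_n-\|e_t\||\lesssim\sqrt\varepsilon$. Applying it to $\xi\pm e_t$ gives the bound on $\langle\xi,e_t\rangle_n$.

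Finally, $f^\star-f_t=e_t-Z_\Delta-\beta$, and $\|Z_\Delta\|\le C\sqrt{\alpha\chi}$ by Lemma 4.2. The intercept $\beta$ is the sample mean of $\xi+e_t-Z_\Delta$. The sample mean of $Z_\Delta$ is $\tilde O(\varepsilon^{1/4})$ by (11), because $r$ sums to zero. So Lemma 4.4 gives $\beta=\mathbb Ee_t+\tilde O(\varepsilon^{1/4})$, and the claim about $R(t)$ follows. ∎

**Proof of Theorem 3.1.** Part (a) follows from Lemma 4.8.

Let $u(t)=\langle r(t),\xi\rangle_n$. By (12) and Lemma 4.9,
$$u(t)+\kappa\int_0^tu=\|\xi\|_n^2+\tilde O(\varepsilon^{1/4}),$$
uniformly in $t$. Solving this linear equation for $\int_0^tu$ gives
$$u(t)=e^{-\kappa t}\|\xi\|_n^2+\tilde O(\varepsilon^{1/4}).$$
Since $\|\xi\|_n^2=\sigma^2+\tilde O(\sqrt\varepsilon)$, this proves (b).

For (c), let $\rho(t)=r(t)-e^{-\kappa t}\xi$. The formula for $u$ gives
$$\|\rho(t)\|_n^2=\|r(t)\|_n^2-e^{-2\kappa t}\|\xi\|_n^2+\tilde O(\varepsilon^{1/4})e^{-\kappa t},$$
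while (10) gives
$$\|r(t)\|_n^2\le e^{-2\kappa(t-s)}\|r(s)\|_n^2+\tilde O(\varepsilon^{1/4})e^{-\kappa(t-s)}.$$
When we combine these, the noise terms cancel. Taking square roots,
$$\|\rho(t)\|_n\le e^{-\kappa(t-s)}\|\rho(s)\|_n+\tilde O(\varepsilon^{1/8})e^{-\kappa(t-s)/2}.\tag{15}$$

The noise also cancels from (12), which becomes
$$e_t=\rho(t)+\kappa\int_0^t\rho+\tilde O(\varepsilon^{1/4}).\tag{16}$$
Put $I_s=\|\kappa\int_0^s\rho\|_n$. Splitting the integral in (16) at $s$ and using (15),
$$\|e_t\|_n\le I_s+\|\rho(s)\|_n+\tilde O(\varepsilon^{1/8}).$$
By (16) at time $s$, $\|\rho(s)\|_n\le\|e_s\|_n+I_s+\tilde O(\varepsilon^{1/4})$. By (15) started at time zero,
$$I_s\le(1-e^{-\kappa s})\|e_0\|_n+\tilde O(\varepsilon^{1/8}).$$
These three inequalities and Lemma 4.9 prove (c). ∎

## 5 Proof of Theorem 3.2

The features $\psi_l$ are linearly independent modulo constants, and their span is dense in $L_2(\mathcal N(0,I_k))$. They remain independent modulo linear functions, since they are bounded. By equivalence of norms in finite dimensions, the heads (3) and (4) are therefore $A$-simple, with $A$ independent of $d$.

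By Theorem 3.1, it suffices to find one early time at which the risk is small. We do this by studying the head alone.

We start with the population loss
$$\mathcal R(U,c)=\Big\|g(U^\star x)-\sum_{l\le N}c_l\psi_l(Ux)\Big\|^2$$
in dimension $2k$. Call a point *stable* if the gradient vanishes there and the Hessian is positive semidefinite. The use of principal angles below follows [BBP23].

**Lemma 5.1.** *As $N\to\infty$, the supremum of $\mathcal R$ over its stable points tends to zero.*

**Proof.** Write $f(x)=g(U^\star x)$. Take stable points $(U_N,c_N)$ with $N\to\infty$, and pass to a subsequence with $U_N\to U$. Let $\mathcal U$ and $\mathcal U^\star$ be the row spaces of $U$ and $U^\star$.

Stationarity in $c$ says that the fitted function is the projection of $\mathbb E[f\mid U_Nx]$ onto the first $N$ features, modulo constants. It therefore converges in $L_2$ to $\bar f=\mathbb E[f\mid Ux]$. We must show that $\bar f=f$.

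For an antisymmetric matrix $\Omega$, let $D_\Omega f(x)=\nabla f(x)\cdot\Omega x$. Consider the curve that replaces $U_N$ by $U_Ne^{t\Omega}$ and adds $t$ times a combination of features to the link. By rotation invariance, the rotation can be moved onto $f$. Differentiating twice and letting $N\to\infty$ gives
$$\langle D_\Omega f,\bar f\rangle=0,\qquad-\langle D_\Omega^2f,\bar f\rangle+2\langle D_\Omega f,\psi\rangle+\|\psi\|^2\ge0.\tag{17}$$
By density, this holds for every square-integrable function $\psi$ of $Ux$.

Choose orthonormal bases $(u_j)$ of $\mathcal U$ and $(u_j^\star)$ of $\mathcal U^\star$ with $u_i\cdot u_j^\star=s_j\mathbf 1\{i=j\}$ and $s_j\in[0,1]$. If $f$ has Hermite coefficients $f_\nu$ in the second basis, then $\bar f$ has coefficients $f_\nu s^\nu$ in the first.

If $0<s_j<1$, apply the first part of (17) to the rotation in the plane of $u_j$ and $u_j^\star$. This gives $\sum_\nu\nu_jf_\nu^2s^{2\nu}=0$, so $\bar f$ does not depend on $u_j\cdot x$. The same conclusion is immediate if $s_j=0$. Thus $\bar f$ depends only on $x_V$, where $V=\mathcal U\cap\mathcal U^\star$.

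Suppose that $V\ne\mathcal U^\star$. Since $g$ is a staircase, there are a vector $v\in\mathcal U^\star\cap V^\perp$ and a bounded function $\zeta$ with
$$\mathbb E[f\,\zeta(x_V)\,v\cdot x]\ne0.$$
The component of $v$ in $\mathcal U$ is orthogonal to $V$. It contributes nothing to this expectation, because $\bar f$ depends only on $x_V$. So we may replace $v$ by its component orthogonal to $\mathcal U$.

Take a unit vector $e\in\mathcal U\cap V^\perp$ and put $\Omega=ev^\top-ve^\top$. The corresponding rotations fix $V$, so $\langle D_\Omega^2f,\bar f\rangle=0$. For $\psi=t\,\zeta(x_V)\,e\cdot x$,
$$\langle D_\Omega f,\psi\rangle=-t\,\mathbb E[f\,\zeta(x_V)\,v\cdot x].$$
This contradicts (17) for a small $t$ of the appropriate sign. Hence $V=\mathcal U^\star$ and $\bar f=f$. ∎

Fix $N$ large enough that every stable point has $\mathcal R<\delta/4$.

**Lemma 5.2.** *With probability tending to one, gradient flow for the head alone, with $W$ held at $B$, converges to a predictor with excess risk less than $\delta/2$.*

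**Proof.** By Lemma 4.4, $\|G_{U,c}\|_n\ge c_0\|c\|_2$ for a constant $c_0>0$. So the flow stays in a set $\|c\|_2\le C$. The empirical loss is real analytic, and therefore the flow converges by Łojasiewicz's theorem.

The time-one map of the flow is a local diffeomorphism. For such a map, the initial points whose orbits converge to a linearly unstable fixed point form a null set [LPP+19]. Hence, almost surely, the limit is a stable point of the empirical loss.

Consider the curves $(Ue^{t\Omega},c+tc')$, where $\Omega$ is antisymmetric of rank at most $2k$ and $\|\Omega\|_{op},\|c'\|_2\le1$. Let $G,G',G''$ be the head and its first two derivatives at $t=0$, all centered. Their $L_q$ norms are at most
$$C\min\{\sqrt q,\sqrt P\},\qquad C\sqrt q,\qquad C(\sqrt q+q/\sqrt P),$$
respectively. So $GG'$, $(G')^2$ and $GG''$ are sub-exponential. After truncating $y$ at $\log^2d$, the products $yG'$ and $yG''$ have sub-exponential norm $\tilde O(1)$.

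These functions have $O(d)$ parameters. By Bernstein's inequality and a net, the first two derivatives of the empirical and population losses agree up to $\tilde O(\alpha^{-1/2})$, uniformly over all such curves.

Restrict to a $2k$-dimensional subspace containing the rows of $U^\star$ and of the limiting $U$. There, the limit satisfies the conditions for a stable point of $\mathcal R$ up to $o(1)$. By compactness, its loss is less than $\delta/3$ for large $d$. By Lemma 4.4, the intercept adds $o(1)$ to the excess risk. ∎

**Proof of Theorem 3.2.** Fix the data and the initialization in the events of Theorem 3.1 and Lemma 5.2. Choose a finite time $\tau$ at which the head alone, run with learning rate one, has excess risk less than $\delta/2$.

As $\eta\to\infty$, the joint flow at time $s=\tau/\eta$ converges to this head together with $W=B$, by continuous dependence of solutions on parameters. So $R(s)<\delta/2$ for large $\eta$, while $s\to0$. Theorem 3.1 holds for all $\eta$ simultaneously, and its part (c) gives $R(\infty)\le\delta$. ∎

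## 6 Proof of Theorem 3.3

Here the head and the crowd move together from the start. On the time scale $\tau=\alpha t$, the crowd acts as a linear model, and we can follow the resulting differential equation.

Write $f^\star=\mathsf S[g(u\cdot x)]$ and $g(z)=g_1z+h(z)$, where $h=\sum_{j\ge2}\hat h_j\mathrm{He}_j$ in the normalized Hermite basis. Replacing $u$ by $-u$ if necessary, assume that $g_1>0$. Put
$$h_s=\sum_js^j\hat h_j\mathrm{He}_j,\qquad p_c=\lambda\sum_{l\le N}c_l\tilde\psi_l.$$
With $s=u\cdot w$ and $b=g_1u-(w-w_0)-\ell$,
$$\mathcal R(w,c,\ell):=\|f^\star-G_{w,c}-\mathsf S[\ell\cdot x]\|^2=\|b\|_2^2+\|h\|^2-2\langle p_c,h_s\rangle+\|p_c\|^2.$$
Consider the following gradient flow of $\mathcal R/2$, started at $(w_0,0,0)$ with $w_0\perp u$:
$$w'=(I-ww^\top)\big(b+\langle p_c,\partial_sh_s\rangle u\big),\qquad c_l'=\lambda\langle h_s-p_c,\tilde\psi_l\rangle,\qquad\ell'=\phi_1^2b.\tag{18}$$
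The vectors $w$ and $\ell$ stay in the plane of $u$ and $w_0$, so this system does not depend on $d$.

**Lemma 6.1.** *If $N$ is large enough, and $\lambda$ is small enough given $N$, then the flow (18) reaches $\mathcal R<\delta/2$ in finite time.*

**Proof.** If $h=0$, then $c$ stays at zero and $b$ decays exponentially. So assume that $h\ne0$.

*Critical points.* The ratio
$$\frac{\|s\,\partial_sh_s\|^2}{\|h_s\|^2}=\frac{\sum_jj^2\hat h_j^2s^{2j}}{\sum_j\hat h_j^2s^{2j}}$$
is nondecreasing in $|s|$. It is finite at $s=1$ because $g''$ is bounded. Call this value $C_h^2$. It follows that the functions $h_s/\|h_s\|$, for $0<|s|\le1$, form a precompact set in $L_2$. If $\Pi$ projects onto the span of $\tilde\psi_1,\dots,\tilde\psi_N$, we therefore have
$$\|h_s-\Pi h_s\|\le\delta_N\|h_s\|,$$
where $\delta_N\to0$ does not depend on $s$.

At a critical point, $b=0$ and $p_c=\Pi h_s$. If also $\mathcal R<\|h\|^2$, then $s\ne0$. For large $N$,
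$$s\,\langle\Pi h_s,\partial_sh_s\rangle\ge(2-\delta_NC_h)\|h_s\|^2>0,$$
so stationarity in $w$ forces $|s|=1$. Hence $\mathcal R\le\delta_N^2\|h\|^2<\delta/2$.

The sublevel sets of $\mathcal R$ are compact, so the flow has a critical limit point. It thus suffices to show that $\mathcal R$ falls below $\|h\|^2$.

*The flow with $\lambda=0$.* Let $\varphi$ be the angle from $w_0$ to $w$, measured toward $u$, and let $\varphi+\omega$ be the angle of $b$. Initially, $\varphi=0$ and $\omega=\pi/2$. Since $b'=-\phi_1^2b-(I-ww^\top)b$,
$$\varphi'=\|b\|_2\sin\omega,\qquad(\varphi+\omega)'=-\sin\omega\cos\omega.$$
Thus $\omega$ stays in $(0,\pi/2]$, the angle $\varphi$ increases, and $\varphi+\omega\le\pi/2$. So $s=\sin\varphi$ increases to a limit $s_0>0$.

*The flow with small $\lambda$.* From (18), $\|p_c\|\le C\lambda^2\tau$, and then
$$\|b\|_2+\|w'\|_2\le Ce^{-\phi_1^2\tau}+C\lambda^2\tau.$$
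Combine this with continuity in $\lambda$ on bounded time intervals. We find that $s(\tau)\to s_0$ whenever $\lambda\to0$ and $\tau\to\infty$ with $\tau\le\lambda^{-1/2}$. At $\tau=\lambda^{-1/2}$, it follows that
$$p_c=\lambda^{3/2}\Big(\sum_l\langle h_{s_0},\tilde\psi_l\rangle\tilde\psi_l+o(1)\Big),$$
and therefore
$$\mathcal R=\|h\|^2-2\lambda^{3/2}\Big(\sum_l\langle h_{s_0},\tilde\psi_l\rangle^2+o(1)\Big).$$
The sum is positive because $\delta_N<1$. ∎

**Proof of Theorem 3.3.** Let $\tau_1$ be the time given by Lemma 6.1, which does not depend on $d$. In the time $\tau=\alpha t$, training is gradient flow on $\|r\|_n^2/2$. The energy inequality gives $\|\Delta\|_F+\|c\|_2\le C$ for $\tau\le\tau_1$.

Define $\ell$ by (13). By (14) and Lemmas 4.2–4.4, both $Z_\Delta$ and $Q_W$ are $\tilde O(\sqrt\varepsilon)$ in $\|\cdot\|$ and in $\|\cdot\|_n$. Hence, in $\|\cdot\|_n$,
$$r=\xi+f^\star-G_{w,c}-\mathsf S[\ell\cdot x]+\tilde O(\sqrt\varepsilon).$$

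The velocities of $c_l$, of $w$ along a unit tangent vector $v$, and of $\ell$ along a unit vector $v$ are the sample covariances of $r$ with
$$\lambda\,\mathsf S[\tilde\psi_l(w\cdot x)],\qquad\mathsf S\big[(1+p_c'(w\cdot x))\,v\cdot x\big],\qquad\frac{\phi_1}m\sum_j\mathsf S[\phi'(w_j\cdot x)\,v\cdot x],$$
respectively. Here $p_c'$ is the derivative in $z$. The first two families are sub-Gaussian and have $O(d)$ parameters, so we may add them to the atoms in Lemma 4.4. The third function has bounded atomic norm, and its distance from $\phi_1^2\mathsf S[v\cdot x]$ is at most $C(\sqrt\chi+\|\Delta\|_F/\sqrt m)$.

By Lemma 4.4 and polarization, $(w,c,\ell)$ therefore satisfies (18) up to an error $\tilde O(\sqrt\varepsilon)$. The vector field in (18) is Lipschitz on bounded sets, with a constant independent of $d$. Also, $u\cdot w_0\to0$ in probability. Grönwall's inequality and Lemma 4.9 give
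$$R(\tau_1/\alpha)\le\delta/2+o(1).$$
Since $\tau_1/\alpha\to0$, Theorem 3.1(c) completes the proof. ∎

## 7 Discussion

Chatterji and Long showed that a linear interpolator needs a crowd in order to overfit benignly. We have shown that, for the nonlinear networks studied here, a crowd is enough to make interpolation harmless, whatever features have been learned beforehand.

Several questions remain. For fully connected networks, our condition requires $m\gg n$ rather than $md\gg n$. The reason is that, in a narrower network, a weight change of the size we allow can alter all the activations on one example. The restriction $n\ll d^2$ should have analogues between higher powers of $d$, and we have not optimized the exponent of $\varepsilon$.

Our applications use heads with a low-dimensional first layer, and Theorem 3.2 does not bound the learning rate of the head. It would be interesting to know when such a head forms by itself inside a crowd. Theorem 3.1, applied with the zero head, shows that any gain made in this way before the noise is fitted would survive interpolation.

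## A Proof of Lemma 4.3

Write $X\prec a$ if $\|X\|_{L_q}\le C(q\log d)^{c'}a$ for all $q\ge2$, where $c'$ is absolute. This relation is preserved by products and by maxima of polynomially many variables. It implies $X\lesssim a$ with high probability.

We use the matrix Rosenthal inequality [CGT12, Theorem A.1]. For independent random vectors $Y_i\in\mathbb R^D$ and $q\ge1$, it gives
$$\Big\|\big\|\textstyle\sum_iY_iY_i^\top\big\|_{op}\Big\|_{L_q}\le2\big\|\textstyle\sum_i\mathbb EY_iY_i^\top\big\|_{op}+C(q+\log D)\big\|\max_i\|Y_i\|_2^2\big\|_{L_q}.\tag{19}$$

By Lemma 4.2, the covariance of $Z(x)$ has operator norm at most $C\chi$. Each entry of $\sqrt m\,Z(x)$ is sub-Gaussian, so $\|Z(x)\|_F^2\prec d$. Hence (19) gives $\|\mathbf Z\|_{op}^2\prec n\chi+d\le2d$.

**Diagonal entries.** Let $z(x)$ denote $Z$ for a single patch. Then
$$\|z(x)\|_F=m^{-1/2}\|\phi'(Bx)-\phi_1\|_2\,\|x\|_2+O(1).$$
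The factor $m^{-1/2}\|\phi'(Bx)-\phi_1\|_2$ has second moment $\kappa$ and is $C\sqrt\chi$-Lipschitz. Gaussian concentration gives $\|z(x)\|_F^2-\kappa d\prec d\sqrt\chi$.

For $P$ patches, with $z_p=z(x^p)$,
$$\|Z(x)\|_F^2=\frac1P\sum_p\|z_p\|_F^2+\frac2P\sum_p\operatorname{tr}\Big(z_p^\top\sum_{p'<p}z_{p'}\Big).$$
The last sum is a martingale. By Lemma 4.2, applied conditionally, its increments are $\prec\sqrt{\chi Pd}$. By Burkholder's inequality, the second term is $\prec\sqrt{\chi d}$. So $\|Z(x_i)\|_F^2-\kappa d\prec d\sqrt\chi$ for each $i$.

**Off-diagonal entries.** We use the decoupling argument of [Ver12]. The off-diagonal part of $\mathbf Z\mathbf Z^\top$ is four times the average, over all $I\subseteq\{1,\dots,n\}$, of its restriction to $I\times I^c$. It therefore suffices to bound the moments of $\|\mathbf Z_I\mathbf Z_{I^c}^\top\|_{op}$ for fixed $I$.

Condition on the examples in $I^c$, and apply (19) to $Y_i=\mathbf Z_{I^c}Z(x_i)$ for $i\in I$. By Lemma 4.2, their covariance has norm at most $C\chi\|\mathbf Z_{I^c}\|_{op}^2$, and $\|Y_i\|_2^2\prec\chi nd$. Hence
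$$\|\mathbf Z_I\mathbf Z_{I^c}^\top\|_{op}^2\prec\chi nd\le d^2\varepsilon.$$
Together with the diagonal estimate, this proves the first claim.

**The two subspaces.** For matrices $av^\top$, apply (19) to $Y_i=m^{-1/2}Z(x_i)^\top a$. By Lemma 4.2, $\|Y_i\|_2^2\prec d\chi$.

For matrices $\operatorname{diag}(\gamma)B$, apply it to $Y_i=(Z(x_i)_j\cdot b_j)_{j\le m}$. Each entry of $\sqrt m\,Y_i$ is sub-Gaussian, so $\|Y_i\|_2^2\prec1$.

In both cases the covariance has norm at most $C\chi$. Therefore $\|\sum_iY_iY_i^\top\|_{op}\prec n\chi\le d\varepsilon$, which is the second claim. ∎

## B Proof of Lemma 4.4

We use the following result [BDJR21, Theorem 1.1]. There are absolute constants $\delta_*,C_0,C_1>0$ with this property. Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^D$ whose coordinates are bounded by $K$. Let $\mathcal T\subseteq\{c:\|c\|_1\le\sqrt s\}$ and $0<\delta<\delta_*$. If
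$$n\ge C_0K^2\delta^{-2}s\log(eD)\log^2(sK^2/\delta),$$
then, with probability at least $1-2\exp(-\delta^2n/(sK^2))$,
$$\sup_{c\in\mathcal T}\Big|\frac1n\sum_i(c\cdot X_i)^2-\mathbb E(c\cdot X)^2\Big|\le C_1\delta\Big(1+\sup_{c\in\mathcal T}\mathbb E(c\cdot X)^2\Big).\tag{20}$$

By homogeneity, it suffices to consider signed mixtures of centered atoms with total variation at most one. With high probability, $\|x_i\|_2\le d^6$ for all $i$. So we may replace each atom by a member of the net, at a negligible cost both on the sample and in $L_2$.

**Large values.** Let $K=\log^2d$, and split each centered atom as $F=F^\flat+F^\sharp$, where $F^\sharp=F\mathbf 1\{|F|>K\}$. Every $F^\sharp$ has $L_2$ norm at most $d^{-10}$. For $f^\star$ and $\xi$, it vanishes on the sample with high probability.

For the other atoms, (6) gives $\mathbb Ee^{2\Psi(F)}\le C$, where $\Psi(t)=c\min\{t^2,|t|\sqrt d\}$. Hence $\mathbb Ee^{\Psi(F^\sharp)}\le1+1/n$. By Markov's inequality and a union bound over the net, with high probability,
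$$\sum_i\Psi(F^\sharp(x_i))\le Cd\log d$$
for all of them. Since $t^2\le C(\Psi(t)+\Psi(t)^2/d)$, this implies $\sum_iF^\sharp(x_i)^2\lesssim d$. By the triangle inequality, the large values contribute $\tilde O(\alpha^{-1/2})$ to each quantity in the lemma.

**Bounded values.** Let $X$ list the functions $F^\flat$ and the constant $1$, so that $\log D\le Cd\log d$. Put $\delta_0=\alpha^{-1/2}\log^5d$. For each dyadic $\delta\in[\delta_0,\delta_*)$, apply (20) with $s=\delta^2/\delta_0^2$ and
$$\mathcal T=\{c:\|c\|_1\le\sqrt s,\ \mathbb E(c\cdot X)^2\le1\}.$$

Let $H=c\cdot X$ with $\|c\|_1\le1$. Write $\upsilon\le K$ and $\hat\upsilon$ for its uncentered population and sample $L_2$ norms. Rescaling $c$ into $\mathcal T$ gives
$$|\hat\upsilon^2-\upsilon^2|\le2C_1\delta\max\{\upsilon^2,\delta_0^2/\delta^2\}.$$
Choose an admissible $\delta$ within a constant factor of $\min\{\delta_*,K\delta_0/\upsilon\}$. This yields $|\hat\upsilon-\upsilon|\le CK\delta_0$.

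Applying this to $1\pm H$ and polarizing bounds the error in the sample mean by $\tilde O(\alpha^{-1/2})$. Finally, each standard deviation is the minimum over $|\beta|\le K$ of the corresponding uncentered norm of $H-\beta$. So the standard deviations also agree up to $\tilde O(\alpha^{-1/2})$. ∎
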